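# A Short Proof of the SEEM Theorem on Q-Value Divergence in Offline RL

Claude

*Autonomous unpublished manuscript*

## Abstract

Yue, Lu, Kang, Song and Huang predict the divergence of offline Q-learning from the spectrum of one matrix built from the neural tangent kernel. Their main theorem adds that, for an $L$-layer ReLU network, a diverging TD error aligns with the leading eigenvector and explodes in finite time with exponent $L/(2L-2)$. We give a short proof. The exponent comes from one inequality, valid at every parameter, obtained by applying Cauchy–Schwarz at each hidden layer and multiplying. This inequality replaces the original approximate-homogeneity analysis and also yields a matching lower bound on the growth. Read literally, the original statement is false. It needs three qualifications, which its proof uses tacitly, and we show with a one-neuron network that none can be dropped.

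## 1 Introduction

Off-policy value iteration with function approximation can diverge, even for linear models [2, 3]. Yue et al. [1, Theorem 3] describe this failure for deep networks. Once the greedy actions and the direction of the tangent kernel have settled, the outcome is decided by the largest real part $\lambda$ of an eigenvalue of a fixed matrix. They call it the Self-Excite Eigenvalue Measure (SEEM). For $\lambda>0$, the TD error grows like $(1-C'\lambda\eta t)^{-L/(2L-2)}$. We ask: ***how little must one know about the network to obtain this law?***

**Where does the exponent come from?** The task is to compare the size $\kappa$ of the kernel with the TD error $u$. In [1], all parameters $\theta$ are rescaled, and the errors caused by the biases are followed through the layers, for the output, the gradient and the kernel in turn. Scaling bounds both $\|u\|$ and $\kappa$ from above by powers of $\|\theta\|$. Comparing them with each other also requires control of the direction of $\theta$. We bound the output by the kernel directly, so no such control is needed.

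**What exactly is true?** The proof in [1] takes for granted that the unstable mode is present in $u$, that the kernel stops growing when $\lambda=0$, and that a vanishing perturbation of the matrix can be discarded. We make the first two points explicit and keep the perturbation.

The paper makes three contributions.

- **Simplification.** The theorem follows from a four-line lemma, a change of clock and one scalar differential inequality.
- **Sharpness.** The growth rate is two-sided, and the alignment of $u$, which [1] asserts, is proved. Repeated and complex eigenvalues are allowed.
- **Scope.** We give counterexamples to the unqualified statement. Separately from the short proof, we show that the divergence result does not need the negligible-bias assumption of [1].

## 2 Preliminaries

**Notation.** The data are state-action pairs $X=(x_1,\dots,x_M)$ with rewards $r\in\mathbb R^M$, and $\gamma\in[0,1]$ is the discount. The list $X^*=(x_1^*,\dots,x_M^*)$ pairs each next state with its greedy action. The network has $L\ge2$ layers:
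$$h_0=x,\qquad z_\ell=W_\ell h_{\ell-1}+b_\ell,\qquad h_\ell=\sigma(z_\ell)\ \ (\ell<L),\qquad f(x)=h_L=z_L\in\mathbb R,$$
where $\sigma$ is the ReLU. The TD error is $u=f(X)-r-\gamma f(X^*)$. We write $a\lesssim b$ if $a\le Cb$ with $C$ independent of time, and $a\asymp b$ if also $b\lesssim a$.

**Neural Tangent Kernel.** Backpropagation computes
$$\delta_L=1,\qquad \delta_\ell=\sigma'(z_\ell)\odot W_{\ell+1}^\top\delta_{\ell+1},$$
with any measurable choice of $\sigma'(0)\in[0,1]$. The gradient $\phi(x)=\nabla_\theta f(x)$ has blocks $\delta_\ell h_{\ell-1}^\top$ and $\delta_\ell$. The kernel [4] is $k(x,x')=\phi(x)^\top\phi(x')$, with Gram matrices $G(\cdot,\cdot)$. Since $\delta_L=1$, we have $k(x,x)\ge1$.

**Q-value iteration.** As in the proof in [1], updates use the whole dataset and the learning rate $\eta$ is infinitesimal. In the time $\tau=\eta t$, a *run* is thus a locally absolutely continuous solution of
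$$\dot\theta=-\phi(X)\,u$$
on a maximal interval $[0,T)$, meaning that $T=\infty$ or $\theta$ is unbounded. In this limit $(I+\eta A)^{t-t_0}$ means $e^{(\tau-\tau_0)A}$. Differential relations are understood almost everywhere.

## 3 Theoretical Analysis

The chain rule holds along a run despite the kinks, because an absolutely continuous function has zero derivative almost everywhere on its zero set. So while $X^*$ is fixed,
$$\dot u=A_\tau u,\qquad A_\tau=\gamma G(X^*,X)-G(X,X).\tag{1}$$

### 3.1 Terminal Dynamics and SEEM

Both assumptions below come from [1].

**Assumption 1 (Critical point).** *On some interval $[\tau_0,T)$ the list $X^*$ is constant. On the set $Y=X\cup X^*$ the kernel converges in direction: $k/\kappa\to\bar k$ as $\tau\to T$, for a measurable scale $\kappa(\tau)\asymp\max_{y\in Y}k(y,y)$.*

This is [1, Assumption 2] in the form used in the proof there, where $\kappa$ is called $k_t$. The condition $\|X^*_{t+1}-X^*_t\|=o(\eta)$ becomes constancy of $X^*$ in the limit. If the kernel itself converges, we may take $\kappa\equiv1$.

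**Assumption 2 (Negligible biases).** *With $\beta(x)=\sum_{\ell=2}^L|\delta_\ell^\top b_\ell|$, the run satisfies $\max_Y\beta\le\frac12\max_Y|f|+O(1)$.*

This is a weak form of the premise of [1, Lemma 1] that the biases have a negligible effect on the output.

Put $A=\gamma\bar G(X^*,X)-\bar G(X,X)$. Then
$$A_\tau=\kappa\,(A+E),\qquad \varepsilon(\tau):=\sup_{[\tau,T)}\|E\|\to0 .$$
Let $\lambda$ be the largest real part of an eigenvalue of $A$, and let $P$ be the spectral projection for the eigenvalues with that real part. Define the clock $s(\tau)=\int_{\tau_0}^\tau\kappa$.

**Theorem 3.** *There is a constant $C_A$, depending only on $A$, such that the following hold under Assumptions 1 and 2.*

**(a)** *If $\lambda<0$, then $T=\infty$ and $u\to0$. Moreover, for $\tau\ge\tau_1\ge\tau_0$,*
$$u(\tau)=e^{(s(\tau)-s(\tau_1))A}\,u(\tau_1)+O\big(\varepsilon(\tau_1)\|u(\tau_1)\|\big).\tag{2}$$
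*If $\lambda=0$ and $\kappa$ is bounded, then $u$ is bounded. If $E\equiv0$, then (2) holds without error for every $\lambda$.*

**(b)** *Let $\lambda>0$, and suppose that at some time $\tau_1\ge\tau_0$*
$$\|Pu(\tau_1)\|>C_A\,\varepsilon(\tau_1)\,\|u(\tau_1)\|.\tag{3}$$
*Then $T<\infty$. As $\tau=\eta t\to T$, with $C'=1/(\lambda T)$,*
$$\frac{\|u-Pu\|}{\|u\|}\to0,\qquad \|u\|\asymp\|\theta\|^L\asymp\frac1{(1-C'\lambda\eta t)^{L/(2L-2)}} .$$

For $L=2$ the rate is $1/(1-C'\lambda\eta t)$. The proof is in Appendix B.

### 3.2 Discussions

**Recovering the original statement.** The argument in [1] drops $E$ and sets $\kappa\equiv1$ when $\lambda\le0$. Under those conventions, (a) says that $\lambda\le0$ excludes divergence and gives
$$u_t=(I+\eta A)^{t-t_0}u_{t_0}.$$
Condition (3) becomes $Pu_{t_0}\ne0$, the usual proviso of the power method, and (b) gives divergence, alignment and the rate.

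**The qualifications cannot be dropped.** Appendix C.1 exhibits a stationary run with $\lambda>0$, a divergent run with $\lambda=0$, and a convergent run that is not exactly exponential. Condition (3) is also the weakest possible hypothesis for (b). If $u$ becomes parallel to a leading eigenvector, then $\|Pu\|/\|u\|\to1$ while $\varepsilon\to0$, so (3) holds at all late times.

**The meaning of alignment.** If $\lambda$ is a simple or semisimple eigenvalue and no other eigenvalue has the same real part, then $Pu$ is an eigenvector for $\lambda$, and (b) is the alignment claimed in [1]. A complex leading pair has no real eigenvector, and the range of $P$ takes its place. Suppose instead that $\lambda$ is the only leading eigenvalue but is defective, and that $E$ is dropped. Then alignment with an eigenvector again follows, because the top coefficient of the polynomial $e^{s(A-\lambda I)}Pu(\tau_0)$ is one.

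**The bias assumption.** The case $\lambda<0$ does not use Assumption 2. In case (b) it holds automatically (Appendix C.2).

## 4 Conclusion and Limitations

The growth law rests on two facts about the network: the kernel bounds the output, and the parameters bound the kernel. The dynamics make both bounds tight.

Like [1, Theorem 3], our result assumes a critical point and an infinitesimal learning rate. We do not treat the companion result for Adam. Since $A$ depends on the run, we make no claim about the probability that a random initialization satisfies (3).

## A Related Works

**Divergence of neural value estimates.** Achiam et al. [5] study Q-learning through the tangent kernel, and Brandfonbrener and Bruna [6] analyze the TD flow of homogeneous networks. Equation (1), the spectral criterion and the growth law are due to Yue et al. [1]. Qiao et al. [7] give a stability criterion for Adam with frozen Jacobians, a regime in which finite-time blow-up cannot occur. We know of no derivation of the growth law other than that in [1].

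**Origins of the tools.** The closest antecedent of Lemma 1 below is Jacot's lower bound on the kernel by the power $2-2/L$ of the input Jacobian [8]. Our lemma is an analogue for the output value at a single input. Adapted inner products and invariant cones are classical [9], and changing the clock is standard in blow-up problems [10]. Bounding the length of a trajectory through a gradient inequality is Łojasiewicz's idea [11]. Appendix C.2 uses the layer-balance identity of [14], with biases included.

**Power laws for homogeneous flows.** Hoang [12] proves eigenvector asymptotics for linear systems multiplied by a prescribed homogeneous scalar. Kumar and Haupt [13] obtain finite-time blow-up for gradient ascent on homogeneous networks. In our setting the scalar $\kappa$ is not prescribed, and the flow need not be a gradient flow.

## B Proof of the Main Theorem

**Lemma 1.** *For every parameter and every input,*
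$$|f(x)|\le k(x,x)^{L/(2L-2)}+\beta(x).$$

*Proof.* The identities $\sigma'(z)z=\sigma'(z)\sigma(z)=\sigma(z)$ give, for $1\le\ell<L$,
$$\delta_\ell^\top h_\ell=\delta_\ell^\top z_\ell=\delta_{\ell+1}^\top W_{\ell+1}h_\ell=\delta_{\ell+1}^\top z_{\ell+1}-\delta_{\ell+1}^\top b_{\ell+1}.\tag{4}$$
Since $\delta_Lz_L=f$, it follows that $|f|-\beta\le\|\delta_\ell\|\|h_\ell\|$. Multiply these $L-1$ inequalities and regroup the factors:
$$(|f|-\beta)_+^{L-1}\le\prod_{\ell=1}^{L-1}\|\delta_\ell\|\|h_\ell\|=\|\delta_1\|\prod_{\ell=2}^{L}\|\delta_\ell h_{\ell-1}^\top\|\le\|\phi(x)\|^L .$$
The last step holds because each of the $L$ factors is the norm of a block of $\phi(x)$. ∎

*Proof of Theorem 3.* Put $\alpha=2-2/L$, and recall that $\kappa\gtrsim1$. Lemma 1 and Assumption 2 give $\|u\|\lesssim1+\max_Y|f|\lesssim\kappa^{1/\alpha}$. On $Y$, each entry of $\phi$ is a sum of products of at most $L-1$ parameters, with bounded coefficients. Hence
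$$\|u\|^\alpha\lesssim\kappa\lesssim(1+\|\theta\|)^{2L-2}.\tag{5}$$
In particular $u$ is bounded if $\kappa$ is, which settles the case $\lambda=0$.

**Step 1: the clock.** Let primes denote $d/ds$. By (1),
$$u'=(A+E)u,\qquad \|\theta'\|\lesssim\|u\|/\sqrt\kappa\lesssim\|u\|.\tag{6}$$
For $E\equiv0$ this gives (2) without error. Also $s\to\infty$ as $\tau\to T$. Otherwise $T$ would be finite, since $\kappa\gtrsim1$, and (6) would keep $u$ and $\theta$ bounded, contradicting maximality.

Now let $\lambda\neq0$. Choose $0<g<|\lambda|/2$ so that every eigenvalue has real part either equal to $\lambda$ or less than $\lambda-2g$. Take a real Jordan basis of $A$, rescaled so that the nilpotent part is small, and declare it orthonormal. In this inner product, with norm $|\cdot|$, the vectors $p=Pu$ and $q=u-p$ are orthogonal, and
$$\big|\langle p,Ap\rangle-\lambda|p|^2\big|\le g|p|^2,\qquad \langle q,Aq\rangle\le(\lambda-2g)|q|^2.\tag{7}$$
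Write $U=|u|$. From now on we measure $\varepsilon$ in this norm, which changes it by at most a factor depending on $A$.

**Step 2: the case $\lambda<0$.** By (7), $U'\le(\lambda/2+\varepsilon)U$. So $U$ decays exponentially in $s$, and $U(s)\lesssim U(s_1)$ for all $s\ge s_1$. By (6), $\theta$ is bounded, so $T=\infty$. The error in (2) equals
$$\int_{s_1}^se^{(s-\xi)A}E(\xi)u(\xi)\,d\xi,\qquad s_1=s(\tau_1).$$
It has the stated size because $\int_0^\infty\|e^{\xi A}\|\,d\xi<\infty$.

**Step 3: alignment for $\lambda>0$.** Let $\rho=|p|/U$, and while $\rho>0$ let $\mu=\langle p,Ap\rangle/|p|^2$. By (7), $|\mu-\lambda|\le g$, and
$$(\log|p|)'\ge\mu-\varepsilon/\rho,\qquad(\log U)'\le\mu-g(1-\rho^2)+\varepsilon .$$
Subtracting and multiplying by $\rho$ gives
$$\rho'\ge g\rho(1-\rho^2)-2\varepsilon.\tag{8}$$
Choose $C_A$ so that (3) implies $\rho>8\varepsilon/g$ at $\tau_1$, and put $\rho_0=\rho(\tau_1)/2\le\frac12$. After $\tau_1$, the right side of (8) is positive for $\rho$ near $\rho_0$, so $\rho$ never falls below $\rho_0$. Then (8) gives
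$$(1-\rho)'\le-g\rho_0(1-\rho)+2\varepsilon,$$
and therefore $\rho\to1$. This is the alignment. It implies $(\log U)'=\mu+o(1)$, so $U'\asymp U$ for large $s$, and $U\to\infty$.

**Step 4: the rate.** By (6) and the left half of (5), for large $s$,
$$\|\theta'\|\lesssim U^{1-\alpha/2}=U^{1/L}\asymp(U^{1/L})'.$$
Thus $\|\theta\|\lesssim U^{1/L}$, and all three terms of (5) are comparable. In particular $U\asymp\|\theta\|^L$, and
$$-\frac{d}{d\tau}U^{-\alpha}=\alpha\,\frac{\kappa}{U^\alpha}\,\frac{U'}{U}\asymp1 .$$
Since $U^{-\alpha}\to0$ as $\tau\to T$, integration gives $T<\infty$ and
$$U^{-\alpha}\asymp T-\tau=T(1-C'\lambda\eta t).\qquad\blacksquare$$

## C Further Observations

Nothing in this appendix is used in the proof above.

### C.1 Counterexamples to the Unqualified Statement

Take one action, one transition from state $1$ to state $3$, $\gamma=\frac12$, and $f(y)=a\,\sigma(wy+b)+c$. Put $h=w+b$ and $d=w-b$. While the pre-activations $h$ and $2h+d$ are positive, $d$ is constant and
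$$u=\tfrac12(c-ad)-r,\qquad \dot a=-uh,\qquad\dot h=-2ua,\qquad\dot c=-u,\qquad A_\tau=\tfrac12(dh-1).$$
Start at $a=1$, $c=0$. Each of the following runs keeps the pre-activations positive and satisfies Assumptions 1 and 2.

1. **$\lambda>0$ without divergence.** For $(w,b,r)=(2,0,-1)$ we have $u=0$. Nothing moves, and $A=\frac32$.

2. **Divergence with $\lambda=0$.** For $(w,b,r)=(2,0,0)$, using $c$ as the variable gives $a=\cosh(\sqrt2c)+\sqrt2\sinh(\sqrt2c)$ and $h=da/dc$. Since $\dot c=-u=a-c/2$, both $c$ and $|u|$ blow up in finite time. As $a^2/h^2\to\frac12$,
$$h^{-2}\big(k(1,1),\,k(1,3),\,k(3,3)\big)\to(2,4,9).$$
Hence $A=\frac12\cdot4-2=0$.

3. **The exponential formula is inexact.** For $(w,b,r)=(1,2,1)$, the error $u=\frac12(a+c)-1$ stays negative. So $a$, $c$ and $h$ increase strictly. They converge, because $a+c<2$ and $h^2-2a^2$ is constant. Thus the kernel converges and $\lambda<0$, but $\dot u/u=-(h+1)/2$ is not constant.

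### C.2 The Biases Are Automatically Negligible

**Proposition 4.** *Assumption 1, $\lambda>0$ and (3) together imply Assumption 2.*

*Proof.* Steps 1 and 3 did not use Assumption 2. After shifting the clock, we may therefore suppose that $U'\asymp U$ for $s\ge0$. Put $N=1+\|\theta\|$. Since $\beta\lesssim N^{L-1}$ and $U\lesssim1+\max_Y|f|$, it suffices to show that $N^L\lesssim U$.

*Basic estimates.* On $Y$ we have $|f'|\lesssim U$ by (6), and hence $|f|\lesssim U$. Put $m_\ell=\delta_\ell^\top z_\ell$. From
$$\|\delta_\ell\|(1+\|h_{\ell-1}\|)\lesssim\sqrt\kappa\tag{9}$$
we get $|m_\ell|\lesssim N\sqrt\kappa$. Taking $\ell=L$ gives $U\lesssim N\sqrt\kappa$, so $\|\theta'\|\lesssim N$. By (4), with Frobenius norms,
$$D_\ell:=-\frac2\kappa\sum_iu_i\,m_\ell(x_i)=\big(\|W_\ell\|^2+\|b_\ell\|^2\big)'=\big(\|W_{\ell+1}\|^2\big)',\tag{10}$$
where the last equality is for $\ell<L$. Consequently
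$$|D_\ell|\lesssim NU/\sqrt\kappa\lesssim N^2,\qquad N^2\lesssim1+\|W_L\|^2+b_L^2.\tag{11}$$

*Record times.* Suppose that $N^L/U$ is unbounded. Choose $s_n\to\infty$ at which it attains its maximum over $[0,s_n]$ and tends to infinity. Then, for some $\nu>0$,
$$N(s)\le N(s_n)e^{-\nu(s_n-s)}\qquad(s\le s_n).$$
Call a sequence of times *near* if its $n$th term lies in $[s_n-S,s_n]$ for a fixed $S$. Along such a sequence, $N$ and $U$ are comparable to their values at $s_n$. After passing to a subsequence, there is $j\in\{2,\dots,L+1\}$ such that along near sequences
$$N^{L-j+1}\lesssim U=o(N^{L-j+2}).\tag{12}$$

We use the following principle.

(I) *If $D_\ell\le o(N^2)$ along all near sequences, then the squared norms in (10) are $o(N^2)$ along all near sequences.*

Indeed, the integral of $(D_\ell)_+$ is $O(e^{-2\nu S}N(s_n)^2)$ over $[0,s_n-S]$ and $o(N(s_n)^2)$ over $[s_n-S,s_n]$, and $S$ is arbitrary.

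By (I) and (11), we reach a contradiction once we show that $D_L\le o(N^2)$ along near sequences. Where $U/\sqrt\kappa=o(N)$, every $D_\ell$ is $o(N^2)$ by (11). So in bounding any $D_\ell$ we may pass to subsequences and assume that $U/\sqrt\kappa\asymp N$.

*Propagation.* Along such a sequence, for each $y\in Y$,
$$|m_\ell|\gtrsim U\quad\Longrightarrow\quad N^{L-\ell+1}(1+\|h_{\ell-1}\|)\lesssim U.\tag{13}$$
To see this, note that (9) gives $\|h_\ell\|\ge|m_\ell|/\|\delta_\ell\|\gtrsim N(1+\|h_{\ell-1}\|)$. If $\ell<L$, then (9) also gives $|\delta_{\ell+1}^\top b_{\ell+1}|\lesssim\sqrt\kappa=o(U)$, so $|m_{\ell+1}|\gtrsim U$ by (4). Iterating up to $|h_L|=|f|\lesssim U$ proves (13).

By (12) and (13), $m_{j-1}=o(U)$ on $Y$. Hence $D_{j-1}=o(N^2)$ along all near sequences. If $j=L+1$, we are done. Otherwise (I) gives $\|W_j\|=o(N)$.

*The output layer.* Suppose that $|f(y)|\gtrsim U$. By (4), $f-m_j=O(N^{L-j})=o(U)$, so (13) applies with $\ell=j$. It gives $\|W_jh_{j-1}\|=o(U/N^{L-j})$. The map $z_j\mapsto f$ is $N^{L-j}$-Lipschitz. Therefore $f(y)=F+o(U)$, where $F$ is the output obtained from $z_j=b_j$, which does not depend on $y$.

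Along a further subsequence, each $f(y)$ is thus either $o(U)$ or $F+o(U)$. Since $\gamma\le1$,
$$u_if(x_i)=f(x_i)\big(f(x_i)-\gamma f(x_i^*)-r_i\big)\ge-o(U^2)$$
for every $i$. Hence $D_L\le o(U^2/\kappa)=o(N^2)$, which is the desired contradiction. ∎
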